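# Optimal calibration of nonparametric conditional VaR and expected shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional value-at-risk (VaR) forecast at level $p$ should be exceeded with probability $p$ in the state for which it is issued. This paper determines how closely a nonparametric forecast can meet this requirement, when the probability is taken over both the estimation sample and the new loss. The loss is assumed to depend on the past only through a $d$-dimensional state, which may consist of lagged losses. Its conditional distribution function has smoothness $s$ in the state, its conditional densities have an integrable envelope, and the state returns regularly to a neighborhood of the interior or boundary point of interest. Among possibly randomized forecasts whose violation probability has root mean squared error at most $\varepsilon$, the smallest worst-case calibration error is of exact order $(n\varepsilon^2)^{-s/d}$. This holds for every $s>0$, and for $\varepsilon$ between a multiple of the estimation rate $n^{-s/(2s+d)}$ and any constant below $\sqrt{p(1-p)}$. Consistent forecasts can therefore be calibrated at any rate slower than $n^{-s/d}$. We find the exact constant when the design obeys a local law of large numbers and $\varepsilon$ is polynomially small but of larger order than the estimation rate. The same order holds for expected shortfall under a second moment and a smooth tail mean. If only the VaR function is smooth, no nontrivial forecast is calibrated faster than the estimation rate.

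*JEL classification:* C14; C22; G32

*Keywords:* Boundary effects; Calibration; Conditional coverage; Expected shortfall; Minimax theory; Value-at-risk

## 1. Introduction

Value-at-risk is defined by the probability of exceeding it, and forecasts of it are judged by their violations; see Engle and Manganelli (2004). A forecast computed from data need not have the intended violation probability. Gerrard and Tsanakas (2011) and Pitera and Schmidt (2018) study this effect and remove it in parametric models.

The nonparametric literature has concentrated on estimation error. Building on Hall et al. (1999) and Cai (2002), Cai and Wang (2008) estimate conditional VaR by inverting a weighted kernel estimate of the conditional distribution, and estimate expected shortfall (ES) by substitution.¹ With one conditioning variable and two derivatives, the smoothing bias at the optimal bandwidth is of order $n^{-2/5}$. We ask how close to $p$ the violation probability in a given state can be brought, and how much precision this costs.

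Without smoothness, no informative forecast is conditionally valid (Vovk, 2012; Lei and Wasserman, 2014; Barber et al., 2021). With smoothness, one would like to undersmooth. For a linear functional this works, and Low (1995) found the exact trade-off between bias and variance. Inverting a distribution function is not linear, however. Even an order statistic of $k$ independent observations from a continuous law has a violation probability that is a multiple of $1/(k+1)$. The smoothing bias of a window with $k$ observations is of order $(k/n)^{s/d}$, which can be smaller than every power of $1/k$.

Randomized ranks remove the inversion error for exchangeable data. Used locally, as in Lei and Wasserman (2014), ranks lead to the order $(k/n)^{s/d}$ for independent data and $s\le1$. The localized methods of Guan (2023) and Hore and Barber (2025) use nonnegative weights. Such weights cannot cancel all quadratic Taylor terms, and at a boundary they cannot cancel the linear ones. Gibbs et al. (2025) obtain exact coverage on average over a finite-dimensional family of reweightings, which is different from coverage at a point. These methods rest on exchangeability, which fails when the state contains lagged losses.²

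This paper makes three contributions. First, we construct a forecast whose calibration error consists of smoothing bias alone. It permits signed weights, boundary points, lagged losses and arbitrarily small windows. Second, we show that the resulting trade-off between calibration and precision is optimal, in order over essentially its whole range, and with the exact constant for polynomially undersmoothed forecasts. When $s=2$ and $d=1$, consistent forecasts can approach the calibration rate $n^{-2}$. Third, we give the corresponding order for ES, and show that smoothness of the VaR function alone permits no such gain. To our knowledge, the optimal trade-off was not known for general $s$ even with independent data.

Section 2 describes the forecasts. Section 3 states their properties, and Section 4 discusses their use. The theorems are proved in Section 5, and two lemmas in the Appendix.

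¹ See also Kato (2012) and Olma (2021) on conditional ES, and Das and Politis (2020) on boundary points.

² See Chernozhukov et al. (2021), Ramos et al. (2026) and Zhai et al. (2026) for approximate conformal validity under dependence.

## 2. Nonparametric forecasting procedures

We observe $(X_t,Y_t)$, $1\le t\le n$, where $Y_t$ is a loss and $X_t\in\mathbb R^d$ is known one period earlier. Fix $p\in(0,1)$ and a state $x$, and put $p_*=\min(p,1-p)$. Let $S(y\mid z)$ be the conditional survival function, and let $v_p(z)$ be the conditional VaR, so that $S(v_p(z)\mid z)=p$. Write
$$l(y\mid z)=E[Y_tI(Y_t>y)\mid X_t=z].$$
The conditional ES is $\mu_p(x)=l(v_p(x)\mid x)/p$.

A *forecast* $\hat v\in[-\infty,\infty]$ is a function of the sample and an independent uniform random variable. A new loss in state $x$ exceeds it with probability $\Pi=S(\hat v\mid x)$. With $\|\cdot\|_\nu$ denoting the $L^\nu$ norm, define
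$$\operatorname{cal}(\hat v)=|E\Pi-p|,\qquad \operatorname{err}(\hat v)=\|\Pi-p\|_2 .$$
Both criteria are needed. The forecast that equals $-\infty$ with probability $p$ and $+\infty$ otherwise has $\operatorname{cal}=0$, but it has $\operatorname{err}=\sqrt{p(1-p)}$. If the conditional density is bounded below near $v_p(x)$ and $\operatorname{err}(\hat v)\to0$, then $\hat v-v_p(x)=O_p(\operatorname{err}(\hat v))$. For a class $\mathcal P$ of processes, our object of study is
$$\delta_n(\varepsilon)=\inf\Big\{\sup_{\mathcal P}\operatorname{cal}(\hat v):\ \sup_{\mathcal P}\operatorname{err}(\hat v)\le\varepsilon\Big\}.$$

**The weights.** Let $\Gamma$ be a closed cone with nonempty interior. It is $\mathbb R^d$ at an interior point, and may be a half-space or an orthant at a boundary point. Put $\Gamma_1=\{u\in\Gamma:|u|\le1\}$ and $\mathcal N=x+\Gamma_1$. Fix an integer $\ell\ge0$, and let $\phi(u)=(u^a)_{|a|\le\ell}\in\mathbb R^D$ be the vector of monomials. Since $|\phi|^2\le D$ on $\Gamma_1$ and $\int_{\Gamma_1}\phi\phi'$ is positive definite, we can fix $\kappa\in(0,1]$ such that
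$$\operatorname{Leb}\{u\in\Gamma_1:|\phi(u)'\rho|\ge\kappa|\rho|\}\ge\kappa\quad\text{for all }\rho\in\mathbb R^D. \tag{1}$$

We want the discrete moment conditions $\sum_tw_t\phi(X_t-x)=\phi(0)$. Local polynomial and empirical likelihood weights meet such conditions by letting $w_t$ depend on later states, and hence on $Y_t$ when the state contains lags. We meet them sequentially instead, following the decorrelation idea of Deshpande et al. (2018), and we widen the window as the residual shrinks.

A *segment* is a block of $m\ge0$ consecutive dates. It is given a parameter $k\ge1$ and a target $R^0\in\mathbb R^D$ that is known when it starts. Unless stated otherwise, $R^0=\phi(0)$. Put
$$h=\min\{1,(k/m)^{1/d}\},\qquad h_i=4^{i/d}h,\qquad i^*=\max\{i\ge0:h_i\le1\}.$$
Cut the segment into consecutive stages $i=1,\dots,i^*$ of $m_i=\lfloor m2^{-i}\rfloor$ dates, and start from $R=R^0$. On date $t$ of stage $i$, put $u=(X_t-x)/h_i$ and $\rho=(R_ah_i^{-|a|})_a$. Call the date *active* if $u\in\Gamma_1$ and $|\phi(u)'\rho|\ge\kappa|\rho|$. In that case set
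$$w_t=\operatorname{sgn}\{\phi(u)'\rho\}\frac{\kappa|\rho|}{Dk}, \tag{2}$$
and replace $R$ by $R-w_t\phi(X_t-x)$. All other dates get weight zero. The estimate from the segment is $\hat S(y)=\sum_tw_tI(Y_t>y)$.

**The VaR forecast.** Choose $k\in[1,n]$. In time order, take a pilot segment of $\lfloor n/4\rfloor$ dates, segments $j=1,\dots,n$ of $\lfloor n/(4j^2)\rfloor$ dates, and a final segment of $\lfloor n/4\rfloor$ dates. All have parameter $k$. Let $\hat S_0$ be the pilot estimate and $\hat S_j$ the estimate from segment $j$. Define
$$T(q)=\inf\{y:\hat S_0(y)\le q\},\qquad W=2/\kappa,\qquad\gamma=p_*/(2W+2).$$
Starting from $q_1=p$, compute
$$v_j=T(q_j),\qquad Z_j=\hat S_j(v_j), \tag{3}$$
$$e_j=Z_j-q_j,\qquad q_{j+1}=p-\frac{e_j}{1-\gamma}. \tag{4}$$
Thus each round tests a threshold on new data, and the next round slightly overcorrects the error that was found. Stop at the first round $\tau$ for which $|e_\tau|>p_*/4$ or $\tau=n$. Then $|q_j-p|\le p_*/2$ for $j\le\tau$. Put
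$$a_j=\gamma(1-\gamma)^{j-1},\qquad a_*=(1-\gamma)^\tau,\qquad\pi=p-\frac{\gamma e_\tau}{1-\gamma}.$$
Lemma 1 below gives $|e_\tau|\le W+1$, so $\pi\in[0,1]$. Our forecast is
$$\hat v=\begin{cases}v_j&\text{with probability }a_j,\quad 1\le j\le\tau,\\ -\infty&\text{with probability }a_*\pi,\\ +\infty&\text{with probability }a_*(1-\pi).\end{cases} \tag{5}$$

With $e_0=0$, (4) gives $a_j(Z_j-p)=a_je_j-a_{j-1}e_{j-1}$. Since $a_*(\pi-p)=-a_\tau e_\tau$, we obtain on every sample path
$$\sum_{j\le\tau}a_jZ_j+a_*\pi=p. \tag{6}$$
The estimated violation probability of the mixture is therefore exactly $p$, although each threshold was fixed before the data that test it were seen.

Telescoping of coverage errors, with infinite forecasts as a last resort, is the device behind adaptive conformal inference (Gibbs and Candès, 2021). There it leaves a remainder inversely proportional to the number of rounds; see Liu (2026) for the cost of hard coverage constraints in that setting. In (6) there is no remainder.

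**The ES forecast.** Using the weights of the final segment, set
$$\hat\mu=p^{-1}\sum_tw_tY_tI(Y_t>\hat v). \tag{7}$$

## 3. Statistical properties

Let $\{\mathcal F_t\}$ be a filtration such that $Y_t$ and $X_{t+1}$ are $\mathcal F_t$-measurable. Fix $s>0$, $L>0$ and $\Lambda\ge2$.

**Assumption A.**

A1. $P(Y_t>y\mid\mathcal F_{t-1})=S(y\mid X_t)$ for all $t$ and $y$.

A2. There are an integer $r\ge1$, a constant $g_0>0$ and events $\mathcal E_t\in\mathcal F_t$ such that, on $\mathcal E_t$,
$$P(X_{t+r}\in A\mid\mathcal F_t)\ge g_0\operatorname{Leb}(A)\quad\text{for all Borel }A\subset\mathcal N .$$
For every $b>0$, the probability that fewer than $g_0m$ of any given $m$ consecutive events $\mathcal E_t$ occur is at most $C_bm^{-b}$.

A3. For every $y$ there is a polynomial $P_y$ of degree less than $s$ with
$$|S(y\mid z)-P_y(z-x)|\le L|z-x|^s,\qquad z\in\mathcal N .$$

A4. For $z\in\mathcal N$, the conditional law has a density bounded by a function $\bar f(y)$ with $\int\bar f\le\Lambda$.

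**Assumption B.** There is a $g>0$ such that, for every bounded measurable $H$ with bounded support in $\Gamma$,
$$\frac1{mh^d}\sum_{t=t_0+1}^{t_0+m}H\Big(\frac{X_t-x}h\Big)\to g\int H$$
in probability as $h\to0$ and $mh^d\to\infty$, uniformly in $t_0$ and over $\mathcal P$.

**Assumption C.** $E[Y_t^2\mid X_t=z]\le\Lambda$ for $z\in\mathcal N$, and A3 also holds with $l$ in place of $S$, for all $y\in[-\infty,\infty]$.

We call $\mathcal P$ *full* if its members satisfy Assumption A with common constants and, for some bounded design density, it contains every iid sequence with that design whose conditional law satisfies A3 and A4.

**Remark 1.** A1 says that the state summarizes the past. It covers independent data and Markov models, but it is stronger in this respect than the assumptions of Cai and Wang (2008). For example, it excludes a GARCH process conditioned on a single lag. On the other hand, Assumption A requires no stationarity, no smoothness of the design density, and no continuity or positivity of the conditional density. In Assumption B, $g$ plays the role of the design density at $x$.

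Below, $c$ and $C$ are positive constants. They may depend on $p,d,\ell,\Gamma$, the constants in the assumptions, and fixed quantities such as the order of a norm. They do not depend on $n$, $k$ or $\varepsilon$.

**Theorem 1.** *Suppose that Assumption A holds with $s\le\ell+1$. Let $1\le k\le n$ and $\varepsilon_k=k^{-1/2}+(k/n)^{s/d}$. Then the forecast (5) satisfies*
$$\operatorname{cal}(\hat v)\le C(k/n)^{s/d},\qquad\operatorname{err}(\hat v)\le C\varepsilon_k ,$$
*and $P(|\hat v|=\infty)\le C_\nu\varepsilon_k^\nu$ for every $\nu\ge1$.*

**Remark 2.** The calibration bound contains no term in $1/k$ or $1/n$ and no logarithm. It holds even for bounded $k$. If $n^a\le k\le n^{1-a}$ for some $a>0$, the last bound shows that infinite forecasts can be replaced by any finite number without changing either order.

The next result shows that this trade-off is the best possible.

**Theorem 2.** *Let $\mathcal P$ be full and $\eta>0$. For all large $n$, and all $\varepsilon\ge Cn^{-s/(2s+d)}$ with $\varepsilon^2\le p(1-p)-\eta$,*
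$$c\,(n\varepsilon^2)^{-s/d}\le\delta_n(\varepsilon)\le C\,(n\varepsilon^2)^{-s/d}.$$

**Remark 3.** At fixed precision the optimal calibration rate is $n^{-s/d}$. Uniformly consistent forecasts can attain every slower rate, but not this one. Within the range of the theorem, exact conditional calibration is impossible for every finite $s$.

To state the exact constant we need the optimal kernel of Sacks and Ylvisaker (1978). Among polynomials $P$ of degree less than $s$ with $P(0)=1$, choose one that minimizes $\int_\Gamma(|P(u)|-|u|^s)_+^2du$. The criterion is convex, continuously differentiable and coercive, so a minimizer exists. Put
$$\psi(u)=\operatorname{sgn}\{P(u)\}\,(|P(u)|-|u|^s)_+\,I(u\in\Gamma).$$
This function is bounded and has bounded support. The first-order conditions are $\int\psi(u)u^adu=0$ for $0<|a|<s$. Hence
$$\int\psi=\int\psi P=\int\psi^2+\int|\psi(u)||u|^sdu . \tag{8}$$
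Define
$$K=\psi\Big/\!\int\psi,\qquad C_*=\Big(\int|K(u)||u|^sdu\Big)\Big(\int K^2\Big)^{s/d}.$$

**Theorem 3.** *Let $\mathcal P$ be full and satisfy Assumption B. Suppose that $\varepsilon_nn^{s/(2s+d)}\to\infty$ and that $\varepsilon_n\le n^{-a}$ for some $a>0$. Then*
$$\delta_n(\varepsilon_n)=\{1+o(1)\}\,LC_*\left\{\frac{p(1-p)}{g\,n\,\varepsilon_n^2}\right\}^{s/d}.$$

**Remark 4.** The right side is the smallest worst-case bias of a kernel estimate of a conditional probability near $p$ that has standard deviation $\varepsilon_n$. Thus neither inversion nor feedback from losses to later states costs anything, even in the constant. For $s=2$, $d=1$ and an interior point, $K$ is the Epanechnikov kernel and $C_*=9/125$. The bound is attained by a refinement of (3) that uses $s$ and $g$. By (17) below, its random draw affects $\Pi$ only by $o_p(\varepsilon_n)$.

In their Remark 5, Cai and Wang (2008) contrast approximating the conditional distribution function with approximating the VaR function. The two approaches lead to the same estimation rate. For calibration, the two kinds of smoothness behave very differently.

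**Theorem 4.** *Consider all iid sequences with a given bounded design density, losses in $[0,1]$, conditional densities between $1/4$ and $2$, and a VaR function $v_p(\cdot)$ that satisfies the bound in A3. No smoothness is imposed on $S(y\mid\cdot)$. Let $\eta>0$. For all large $n$, every forecast with $\sup\operatorname{err}^2(\hat v)\le p(1-p)-\eta$ over this class has*
$$\sup\operatorname{cal}(\hat v)\ge c\,n^{-s/(2s+d)}.$$

Finally we turn to ES. Given VaR, it is identified by the moment condition $E[YI(Y>v)-p\mu\mid X=x]=0$; see Fissler and Ziegel (2016). We therefore define
$$\operatorname{cal}(\hat v,\hat\mu)=|E\,l(\hat v\mid x)-pE\hat\mu| .$$

**Theorem 5.** *(i) Under the conditions of Theorem 1 and Assumption C, the forecasts (5) and (7) satisfy*
$$\operatorname{cal}(\hat v,\hat\mu)\le C(k/n)^{s/d},\qquad\|\hat\mu-\mu_p(x)\|_2\le C\varepsilon_k .$$
*(ii) Let $\mathcal P$ consist of the members of a full class that satisfy Assumption C. Let $n$ be large and $n^{-s/(2s+d)}\le\varepsilon\le p_*/2$. Every pair of forecasts with $\operatorname{err}(\hat v)\le\varepsilon$ and $\|\hat\mu-\mu_p(x)\|_2\le\varepsilon$ throughout $\mathcal P$ has*
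$$\sup_{\mathcal P}\operatorname{cal}(\hat v,\hat\mu)\ge c(n\varepsilon^2)^{-s/d}.$$

**Remark 5.** When $k/n\to0$, Theorems 1 and 5 show that the expected ES forecast equals the expected loss given a violation, up to $O((k/n)^{s/d})$.

## 4. Applications

### 4.1. Choice of the smoothing parameter

The forecasts (5) and (7) do not use $s$, $L$ or the design density. The user chooses a precision $\varepsilon$ and takes $k$ of order $\varepsilon^{-2}$. By Theorem 2, the calibration error then has the optimal order simultaneously for all $s\le\ell+1$ at which $\varepsilon$ is in the range of that theorem. Smoothness need not be estimated. The constants in Section 2 were chosen to make the proofs short, and we make no claim about their numerical performance.

### 4.2. An autoregressive example

Let
$$Y_t=m(X_t)+\sigma(X_t)\epsilon_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-d}),$$
with independent standard normal innovations. The second simulation design of Cai and Wang (2008) has this form. Suppose that $m$ and $\sigma$ have $\lceil s\rceil$ continuous derivatives, that $\sigma$ is bounded away from zero, and that the process is stationary and geometrically $\beta$-mixing.

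Take $\Gamma=\mathbb R^d$. Then A1 holds, and A3, A4 and C follow from the form of the normal law, uniformly for $x$ in a compact set $\mathcal X$. For A2, take $r=d+1$ and $\mathcal E_t=\{|X_{t+1}|\le1\}$. The $d$-step transition density is bounded below on compact sets, and the moment bounds of Yokoyama (1980) control the number of events $\mathcal E_t$ that occur. Theorems 1 and 5(i) therefore apply.

In practice the forecast is evaluated at the realized state $X_N$ on a date $N>n$. Let $\beta$ be the total variation distance between the joint law of the sample and $X_N$ and the product of their laws. Then
$$E\Big[\big|P\{Y_N>\hat v(X_N)\mid X_N\}-p\big|\,I(X_N\in\mathcal X)\Big]\le C(k/n)^{s/d}+\beta .$$
Indeed, by A1 the conditional probability at $X_N=x$ is $E[\Pi\mid X_N=x]$. It differs from $E\Pi$ by at most the distance between the conditional and unconditional laws of the sample, and this distance averages to $\beta$. A gap $N-n$ of order $\log n$ makes $\beta\le n^{-s/d}$. The guarantee is conditional on the current state. Conditional on the sample as well, the error is the larger quantity measured by $\operatorname{err}$.

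## 5. Proofs of Theorems

We begin with two lemmas, which are proved in the Appendix. Write $S(y)=S(y\mid x)$ and $|R|_h^2=\sum_aR_a^2h^{-2|a|}$. We include the independent uniform variable in $\mathcal F_0$. Weights are *predictable* if $w_t$ is $\mathcal F_{t-1}$-measurable, as those in (2) are.

**Lemma 1.** *The weights of a segment satisfy $\max|w_t|\le|R^0|_h/k$ and $\sum|w_t|\le W|R^0|_h$. Let $R^1$ be the final residual. Under A2, for each $\sigma>0$ there is a random variable $\Xi_\sigma$ such that*
$$\sum|w_t||X_t-x|^\sigma+|R^1|\le|R^0|_h\,\Xi_\sigma,\qquad\|\Xi_\sigma\|_\nu\le Ch^\sigma\quad(\nu\ge1).$$

**Lemma 2.** *Assume A1 and A4. Let predictable weights vanish when $X_t\notin\mathcal N$ and satisfy $\max|w_t|\le C/k$ and $\sum|w_t|\le C$, where $k\ge1$. Put*
$$\xi(y)=\sum w_t\{I(Y_t>y)-S(y\mid X_t)\}.$$
*Then $\|\sup_y|\xi(y)|\|_\nu\le Ck^{-1/2}$ for every $\nu\ge1$.*

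The polynomial $P_y$ is bounded by $1+L$ on $\Gamma_1$, so its coefficients are bounded uniformly in $y$. Also $P_y(0)=S(y)$. Hence
$$|S(y\mid z)-S(y)|\le C|z-x|^{s\wedge1},\qquad z\in\mathcal N. \tag{9}$$
For the same reason, with $R=\phi(0)-\sum w_t\phi(X_t-x)$,
$$\sup_y\Big|\sum w_tI(Y_t>y)-S(y)-\xi(y)\Big|\le L\sum|w_t||X_t-x|^s+C|R|. \tag{10}$$

Put $\Delta=\sup_y|\hat S_0(y)-S(y)|$. The function $\hat S_0$ is at most $q$ at $T(q)$, and exceeds $q$ to the left of it. Since $S$ is continuous,
$$|S(T(q))-q|\le\Delta,\qquad0<q<1. \tag{11}$$
This includes the case $T(q)=-\infty$. The value $T(q)=+\infty$ cannot occur.

**Proof of Theorem 1.** Let $\zeta_j=\{Z_j-S(v_j)\}I(j\le\tau)$. By (5) and (6),
$$E\Pi-p=E\Big[\sum_{j\le\tau}a_jS(v_j)+a_*\pi\Big]-p=-\sum_ja_jE\zeta_j . \tag{12}$$
The threshold $v_j$ and the event $\{j\le\tau\}$ are known before segment $j$ starts. By A1, the term $\xi(v_j)I(j\le\tau)$ for that segment has mean zero. The bandwidth of segment $j$ is at most $C(j^2k/n)^{1/d}$, also when the segment is empty. Thus (10) and Lemma 1 give
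$$|E\zeta_j|\le Cj^{2s/d}(k/n)^{s/d}.$$
Since $a_j$ decreases geometrically, (12) proves the calibration bound.

Lemmas 1 and 2 and (10) also give $\|\Delta\|_\nu\le C\varepsilon_k$ and $\|\zeta_j\|_\nu\le Cj^{2s/d}\varepsilon_k$. For $j\le\tau$, (4) and (11) imply
$$|e_j|\le\Delta+|\zeta_j|,\qquad|S(v_j)-p|\le\Delta+2|e_{j-1}| .$$
By Markov's inequality,
$$Ea_*\le(1-\gamma)^n+\sum_j(1-\gamma)^jP(j\le\tau,\ |e_j|>p_*/4)\le C\varepsilon_k^\nu . \tag{13}$$
Consequently
$$E(\Pi-p)^2\le\sum_ja_jE\big[(\Delta+2|e_{j-1}|)^2I(j\le\tau)\big]+Ea_*\le C\varepsilon_k^2 .$$
Finally, by (11), $v_j=-\infty$ requires $\Delta\ge p_*/2$. Together with (13), this proves the last assertion. □

**Proof of Theorem 2.** For the upper bound, apply Theorem 1 with $k=C_1\varepsilon^{-2}$. Choose $C_1$ so large that $k\ge1$ and $Ck^{-1/2}\le\varepsilon/2$. If $\varepsilon$ is at least a sufficiently large multiple of $n^{-s/(2s+d)}$, then $k\le n$ and $C(k/n)^{s/d}\le\varepsilon/2$, as required.

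The lower bound uses a change-of-expectation argument of the kind in Low (1995) and Derumigny and Schmidt-Hieber (2023). Under $P_0$, let the observations be iid with the given design, and let $Y_t$ be uniform on $[0,1]$ and independent of $X_t$. Under $P_1$, keep the design and take
$$S^1(y\mid z)=1-y+\lambda\,\psi_0\Big(\frac{z-x}h\Big)G(y),\qquad 0\le y\le1, \tag{14}$$
where $\psi_0(u)=(1-|u|^s)_+I(u\in\Gamma)$, $G(y)=y(1-y)$ and $\lambda=Lh^s$. Both models belong to $\mathcal P$ when $h$ is small.

Let $\chi^2$ be the chi-squared divergence of the sample law under $P_1$ from that under $P_0$. Direct calculation and the Cauchy–Schwarz inequality give
$$\chi^2=\Big\{1+\lambda^2E\psi_0^2\Big(\frac{X_1-x}h\Big)\int G'^2\Big\}^n-1,\qquad|E_1\Theta-E_0\Theta|\le\chi\,(E_0\Theta^2)^{1/2} \tag{15}$$
for every statistic $\Theta$.

Take any forecast with $\sup\operatorname{err}\le\varepsilon$, and let $\delta=\sup\operatorname{cal}$. In these two models we may truncate $\hat v$ to $[0,1]$. Its violation probabilities are $\Pi_0=1-\hat v$ and $\Pi_1=\Pi_0+\lambda G(\hat v)$. Applying (15) to $\Theta=\Pi_1-p$ gives
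$$|E_1\Pi_1-E_0\Pi_0-\lambda E_0G(\hat v)|\le(\varepsilon+\lambda)\chi . \tag{16}$$
Since $n\varepsilon^2\to\infty$, we may assume that $\delta\le\eta/2$. Then
$$E_0G(\hat v)=p(1-p)+(1-2p)E_0(\Pi_0-p)-E_0(\Pi_0-p)^2\ge\eta/2 .$$

Choose $nh^d=c_1\varepsilon^{-2}$ with $c_1$ small. Because $\varepsilon\ge n^{-s/(2s+d)}$, we have $\lambda\le\varepsilon$, and hence $nh^d\lambda^2\le c_1$. By (15), $\chi\le C\sqrt{c_1}\,\lambda/\varepsilon$. Now (16) gives
$$2\delta\ge\lambda(\eta/2-2C\sqrt{c_1})\ge\lambda\eta/4 .$$
This is the desired bound. □

**Proof of Theorem 3.** Write $\varepsilon=\varepsilon_n$, take $\ell=\lceil s\rceil-1$, and define $h$ by
$$h^d=\frac{p(1-p)\int K^2}{g\,n\,\varepsilon^2}.$$
The assertion is that $\delta_n(\varepsilon)\sim Lh^s\int|K(u)||u|^sdu$. Note that $h^s=o(\varepsilon)$, that $h^s\ge cn^{-s/d}$, and that $h$ is polynomially small.

*Lower bound.* In (14), replace $\psi_0$ by $\pm\psi$, keep $\lambda=Lh^s$, and take
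$$G(y)=\min\{y/(1-p),\ (1-y)/p\}.$$
Since $0\le G\le1$ and $|\psi(u)-P(u)|\le|u|^s$ on $\Gamma$, both alternatives belong to $\mathcal P$ for large $n$. Here $\int G'^2=1/\{p(1-p)\}$ and $E_0G(\hat v)\ge1-\varepsilon/p_*$.

Under the iid design, the average in Assumption B has vanishing variance, so its mean converges too. Thus $E\psi^2((X_1-x)/h)\sim gh^d\int\psi^2$. Since $\lambda=o(\varepsilon)$, (15) yields
$$\chi\sim\frac\lambda\varepsilon\cdot\frac{\int\psi^2}{\int\psi}.$$
Apply (16) to each alternative, with the appropriate sign, and subtract. By (8),
$$\delta\ge\lambda(1-\varepsilon/p_*)-(\varepsilon+\lambda)\chi=\lambda\Big\{1-\frac{\int\psi^2}{\int\psi}+o(1)\Big\}=\lambda\Big\{\int|K(u)||u|^sdu+o(1)\Big\}.$$

*Upper bound.* We spend almost all the data on one threshold. The rounds then need to estimate only differences of probabilities, which have much smaller variance. Fix $\omega\in(0,1/5)$. Constants may depend on $\omega$, and all remainders are uniform over $\mathcal P$.

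*Step 1: the pilot.* Use $\lfloor\omega n\rfloor$ dates with parameter $n^{2s/(2s+d)}$. Lemmas 1 and 2 give $\|\Delta\|_\nu=o(\varepsilon)$. Put $v_0=T(p)$.

*Step 2: the main estimate.* On the next $m=\lfloor(1-4\omega)n\rfloor$ dates, use the weights
$$w_t=\frac{K((X_t-x)/h)}{mh^dg}.$$
Let $\Gamma_K$ be the intersection of $\Gamma$ with a ball containing the support of $K$. After $\lceil2g\operatorname{Leb}(\Gamma_K)mh^d\rceil$ visits to $x+h\Gamma_K$, set all remaining weights to zero. Then $\max|w_t|\le C\varepsilon^2$ and $\sum|w_t|\le C$. By Assumption B, the cap is reached with probability tending to zero.

Let $R^0=\phi(0)-\sum w_t\phi(X_t-x)$. Assumption B and the moment conditions of $K$ give
$$|R^0|_h\to0,\qquad h^{-s}\sum|w_t||X_t-x|^s\to\int|K(u)||u|^sdu,\qquad\frac{p(1-p)}{\varepsilon^2}\sum w_t^2\to\frac1{1-4\omega}.$$
These quantities are bounded, so they converge in every $L^\nu$.

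Append a segment of $\lfloor\omega n\rfloor$ dates with parameter $\varepsilon^{-2}$ and target $R^0$. Its bandwidth is of order $h$. By Lemma 1 and Hölder's inequality, its weights and final residual contribute $o(h^s)$ in every $L^\nu$ to the right side of (10). Its weights also satisfy $E\sum w_t^2=o(\varepsilon^2)$.

Let $\tilde Z_0=\sum w_tI(Y_t>v_0)$, summed over both blocks. On the dates of the main block with $w_t\ne0$, (9) and (11) give $S(v_0\mid X_t)=p+O(\Delta+h^{s\wedge1})$. By (10) and the orthogonality of martingale differences,
$$|E\{\tilde Z_0-S(v_0)\}|\le\{1+o(1)\}Lh^s\int|K(u)||u|^sdu,\qquad\|\tilde Z_0-S(v_0)\|_2\le\frac{\{1+o(1)\}\varepsilon}{\sqrt{1-4\omega}} .$$
Lemma 2 also gives $\|\tilde Z_0-p\|_\nu\le C\varepsilon$ for every $\nu$.

Let $Z_0$ be $\tilde Z_0$ truncated to $[p-p_*/4,\,p+p_*/4]$. Since $\varepsilon\le n^{-a}$, the norm $\|Z_0-\tilde Z_0\|_2$ is smaller than every power of $1/n$. Hence $\zeta_0=Z_0-S(v_0)$ satisfies the same two bounds.

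*Step 3: the rounds.* Give round $j$ a segment of $\lfloor\omega n/j^2\rfloor$ dates with parameter $k'=\varepsilon^{-2}/\log n$. The total number of dates used is less than $n$. Replace (3) by
$$v_j=T(q_j+p-Z_0),\qquad Z_j=Z_0+\hat S_j(v_j)-\hat S_j(v_0),$$
and keep (4), (5) and the stopping rule. The argument of $T$ lies in $(0,1)$, and still $|e_j|\le W+1$. The forecast is therefore well defined, and (6) holds.

For $j\ge1$ put $\zeta_j=\{Z_j-S(v_j)-\zeta_0\}I(j\le\tau)$. This is the error of segment $j$ in estimating $S(v_j)-S(v_0)$. As in the proof of Theorem 1,
$$|E\zeta_j|\le Cj^{2s/d}h^s(\log n)^{-s/d},\qquad\|\zeta_j\|_\nu\le Cj^{2s/d}\varepsilon\sqrt{\log n}.$$
For $j\le\tau$, (11) gives $|S(v_j)-q_j+\zeta_0|\le2\Delta$. Therefore
$$|e_j|\le2\Delta+|\zeta_j|,\qquad|S(v_j)-p+\zeta_0|\le2\Delta+2|e_{j-1}| .$$
The argument for (13) shows that $Ea_*$ is smaller than every power of $1/n$. The same bounds show that
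$$E\big[|S(v_j)-S(v_0)|I(j\le\tau)\big]\le Cj^{2s/d}\varepsilon\sqrt{\log n}.$$

We can now improve the bound on $\|\zeta_j\|_2$. By (9) and Lemma 1, the martingale part of $\zeta_j$ has variance at most
$$E\Big[I(j\le\tau)\sum w_t^2\,|S(v_j\mid X_t)-S(v_0\mid X_t)|\Big]\le\frac{Cj^{2s/d}}{k'}\big(\varepsilon\sqrt{\log n}+h^{s\wedge1}\big).$$
Both $\varepsilon$ and $h$ are polynomially small, so this is $j^{2s/d}o(\varepsilon^2)$. The rest of $\zeta_j$ has $L^2$ norm at most $Cj^{2s/d}h^s$. Thus $\|\zeta_j\|_2\le j^{2s/d}o(\varepsilon)$, uniformly in $j$. Averaging with the weights $a_j$ gives
$$\|\Pi-p+\zeta_0\|_2=o(\varepsilon). \tag{17}$$
Moreover, (6) gives
$$E\Pi-p=-E[(1-a_*)\zeta_0]-\sum_{j\ge1}a_jE\zeta_j=-E\zeta_0+o(h^s).$$

The two bounds of Step 2 therefore hold for $\operatorname{cal}(\hat v)$ and $\operatorname{err}(\hat v)$. Apply the construction with $\sqrt{1-5\omega}\,\varepsilon$ in place of $\varepsilon$, so that $\operatorname{err}(\hat v)\le\varepsilon$ for large $n$. Letting $n\to\infty$ and then $\omega\to0$ completes the proof. □

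**Proof of Theorem 4.** Use $P_0$ and $P_1$ from the proof of Theorem 2, now with $h=n^{-1/(2s+d)}$ and $\lambda=c_2h^s$, where $c_2\le L$ is small. Their conditional densities lie in $[1/2,3/2]$, and $|v_p(z)-v_p(x)|\le L|z-x|^s$ on $\mathcal N$. By (15), the total variation distance between the sample laws is at most $Cc_2$. As before, we may assume that $\delta=\sup\operatorname{cal}\le\eta/2$, so that $E_0G(\hat v)\ge\eta/2$.

Let $\Psi(u)=u+u(1-u)|u-p|/4$. This function fixes $0$, $p$ and $1$, and its slope lies in $[11/16,21/16]$. In each model, replace $S(y\mid z)$ by $\Psi(S(y\mid z))$ for $|z-x|\le n^{-2/d}$. The VaR function is unchanged, the new model is in the class, and the sample law moves by at most $C/n$ in total variation. Comparing calibration before and after this change gives
$$E_i\big[\Pi_i(1-\Pi_i)|\Pi_i-p|\big]\le8\delta+C/n,\qquad i=0,1 .$$
We have $\Pi_i(1-\Pi_i)\ge G(\hat v)/2$ and $\Pi_1-\Pi_0=\lambda G(\hat v)$. The two integrands therefore sum to at least $\lambda G^2(\hat v)/2$. Integrating against the minimum of the two laws yields
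$$16\delta+C/n\ge\frac\lambda2\Big(\frac{\eta^2}4-Cc_2\Big).$$
For small $c_2$ this proves the theorem. □

**Proof of Theorem 5.** (i) The forecast $\hat v$ is known before the final segment starts. By Assumption C, the argument for (10) applies to $l$. Hence $p\hat\mu-l(\hat v\mid x)$ is the sum of a martingale term and a remainder bounded by $C\Xi_s$. The martingale term has mean zero and variance at most $\Lambda E\sum w_t^2\le C/k$. This proves the calibration bound, and shows that $\|p\hat\mu-l(\hat v\mid x)\|_2\le C\varepsilon_k$.

The function $\Phi(u)=\int_0^uv_q(x)\,dq$ is concave on $[0,1]$ and bounded in absolute value by $\sqrt\Lambda$. Hence $|\Phi(u)-\Phi(p)|\le2\sqrt\Lambda\,|u-p|/p_*$. Since $l(\hat v\mid x)=\Phi(\Pi)$ and $p\mu_p(x)=\Phi(p)$, Theorem 1 gives the second bound.

(ii) Use the two models and the bandwidth from the proof of Theorem 2. Their tail means are
$$l^0(y)=\frac{1-y^2}2,\qquad l^1(y\mid z)=l^0(y)+\lambda\psi_0\Big(\frac{z-x}h\Big)G_1(y),$$
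where $G_1(y)=yG(y)+\int_y^1G$. We have $G/3\le G_1\le1$, and both models satisfy Assumption C. Since $\varepsilon\le p_*/2$, Chebyshev's inequality gives $P_0(|\Pi_0-p|\le3p_*/4)\ge5/9$. Hence $E_0G_1(\hat v)\ge c$.

Put $\Theta=l^0(\hat v)-p\hat\mu$. The function $l^0$ is 1-Lipschitz, so $(E_0\Theta^2)^{1/2}\le2\varepsilon$. By (15), the signed calibration errors in the two models differ by
$$E_1\{\Theta+\lambda G_1(\hat v)\}-E_0\Theta\ge c\lambda-(2\varepsilon+\lambda)\chi\ge\lambda(c-3C\sqrt{c_1}).$$
Taking $c_1$ small completes the proof. □

## Appendix. Proofs of Lemmas

**Proof of Lemma 1.** Put $\theta=\kappa^2/(2Dk)$. On an active date, (2) gives
$$|\rho-w_t\phi(u)|^2\le|\rho|^2-2\kappa|w_t||\rho|+Dw_t^2\le|\rho|^2-\kappa|w_t||\rho| .$$
The new value of $|\rho|=|R|_{h_i}$ is therefore at most
$$|\rho|-\kappa|w_t|/2=(1-\theta)|\rho| .$$
Passing to a wider window does not increase the norm of $R$. This proves the first two bounds.

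Let $N_i$ be the number of active dates in stage $i$, and put $Q_i=(1-\theta)^{N_i}$ and $Q_0=1$. The absolute weights in stage $i$ sum to at most $WQ_{i-1}|R^0|_h$, and $|R^1|\le Q_{i^*}|R^0|_h$. We may thus take
$$\Xi_\sigma=W\sum_{i=1}^{i^*}h_i^\sigma Q_{i-1}+Q_{i^*}.$$
We have $h_i=4^{i/d}h$, $2^{-i^*}\le2h^{d/2}$ and $0\le Q_i\le1$. It therefore suffices to prove that, for every $b>0$,
$$EQ_i\le C2^{-ib},\qquad0\le i\le i^*. \tag{A.1}$$

Let $1\le i\le i^*$. Then $mh^d=k$ and $4^ih^d\le1$. It follows that $m_i\ge2^i$ and $\theta h_i^dm_i\ge c2^i$. If $m_i\le2r$, then $i$ is bounded and (A.1) is trivial, so assume that $m_i>2r$.

For each of the first $m_i-r$ dates $t$ of the stage, let $J_t$ indicate that one of the dates $t+1,\dots,t+r$ is active. Consider the set in (1) for the value of $\rho$ just after date $t$. If $(X_{t+r}-x)/h_i$ falls in this set, then $J_t=1$. Indeed, either an earlier date in the block is active, or $\rho$ is unchanged and $t+r$ is active. By A2,
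$$E[(1-\theta)^{J_t}\mid\mathcal F_t]\le\exp\{-\theta g_0\kappa h_i^d\,I(\mathcal E_t)\}.$$
The variable $J_t$ is $\mathcal F_{t+r}$-measurable. Conditioning successively along one residue class of $t$ modulo $r$ gives
$$E\Big[(1-\theta)^{\sum J_t}\exp\Big\{\theta g_0\kappa h_i^d\sum I(\mathcal E_t)\Big\}\Big]\le1,$$
where both sums run over that class. The blocks in a class are disjoint, so $\sum J_t\le N_i$.

By A2, outside an event of probability at most $C_b(m_i-r)^{-b}$, one of the $r$ classes has $\sum I(\mathcal E_t)\ge g_0(m_i-r)/r$. Hence
$$EQ_i\le r\exp(-c\,\theta h_i^dm_i)+Cm_i^{-b}\le re^{-c2^i}+C2^{-ib}.$$
This proves (A.1). □

**Proof of Lemma 2.** It is enough to take $\nu\ge4$. For $i\ge0$, divide the line into $2^i$ intervals of equal $\bar f$-mass, so that the partitions are nested. Stop at the level $i_0$ with $k\le2^{i_0}<2k$. For an interval $A$ of level $i$, put
$$\xi(A)=\sum_td_t,\qquad d_t=w_t\{I(Y_t\in A)-P(Y_t\in A\mid\mathcal F_{t-1})\}.$$
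By A4, $\sum E(d_t^2\mid\mathcal F_{t-1})\le C2^{-i}/k$. Also $|d_t|\le C/k$. Rosenthal's inequality for martingales (Hall and Heyde, 1980, Theorem 2.12) states that
$$E\Big|\sum d_t\Big|^\nu\le C\,E\Big\{\sum E(d_t^2\mid\mathcal F_{t-1})\Big\}^{\nu/2}+C\sum E|d_t|^\nu .$$
For $i\le i_0$, the right side is at most
$$C(2^{-i}/k)^{\nu/2}+C2^{-i}k^{1-\nu}\le C(2^{-i}/k)^{\nu/2}.$$
The maximum of $|\xi(A)|$ over level $i$ therefore has $L^\nu$ norm at most $C2^{-i(1/2-1/\nu)}k^{-1/2}$. These bounds sum over $i$ to $Ck^{-1/2}$. They also hold for $\xi^+(A)$, which is defined in the same way with $|w_t|$ in place of $w_t$.

Every half-line $(y,\infty)$ is a disjoint union of at most one interval from each level and a subset of one interval $A$ of level $i_0$. The contribution of this subset to $\xi(y)$ is at most, in absolute value,
$$\sum|w_t|\{I(Y_t\in A)+P(Y_t\in A\mid\mathcal F_{t-1})\}\le|\xi^+(A)|+C/k .$$
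Adding the bounds proves the lemma. □
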